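# ON A CONTINUOUS METHOD WITH CHANGEABLE METRIC: A CORRECTED CONVERGENCE THEOREM WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaćimović (2003) stated a convergence theorem for a continuous method with changeable metric for variational inequalities with monotone Lipschitz operators. We show that the theorem is false as stated: all its conclusions can fail in $\mathbf R^3$. We then assume that the operator is cocoercive with respect to the solutions, a property which the original proof uses, and give a short proof of all the conclusions. The other assumptions (smooth convex constraints, Slater's condition, a uniformly positive Hessian metric, bounds on the step) are retained or weakened.

*Key words.* Variational inequalities, continuous methods, changeable metric, cocoercivity

## 1. Introduction

Let $H$ be a real Hilbert space and $X$ a real normed space, ordered by a closed convex cone $K$, so that $a\le b$ means $b-a\in K$. Let $U_0\subseteq H$ be closed and convex, let $g:H\to X$ be differentiable and convex with respect to this order, and put

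$$U=\{x\in U_0: g(x)\le 0\}. \tag{1}$$

Given $F:H\to H$, the problem is to find $x_*\in U$ such that

$$\langle F(x_*),z-x_*\rangle\ge 0,\qquad z\in U. \tag{2}$$

Throughout, the solution set $U_*$ is nonempty, and Slater's condition holds: $-g(x_c)\in\operatorname{int}K$ for some $x_c\in U_0$.

Theorem 1 of [1] concerns the method recalled in Section 2. Its assumptions on $F$ are monotonicity on $U_0$ and a Lipschitz condition with constant $L$. It asserts that the trajectory is bounded, that $\liminf_{t\to\infty}\|x'(t)\|=0$, and that in finite dimensions $x(t)$ converges and $x'(t)\to0$.

**That statement is false, so it cannot be proved as printed.** Section 4 refutes each of the assertions. The error is inequality (26) of [1],

$$\langle F(x)-F(z),z-y\rangle\le \frac L4\|x-y\|^2,$$

which is claimed for monotone Lipschitz operators and applied with $z\in U_*$. Maximizing the difference of the two sides over $y\in H$ shows that this inequality, for $z\in U_*$, is equivalent to

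$$\langle F(x)-F(z),x-z\rangle\ge\frac1L\|F(x)-F(z)\|^2,\qquad x\in H,\ z\in U_*. \tag{3}$$

We call (3) *cocoercivity with respect to the solutions*. It does not follow from monotonicity and the Lipschitz condition. It does hold if $F$ is the $L$-Lipschitz gradient of a convex function on $H$, by the Baillon–Haddad theorem [2, Corollaire 10].

In Section 3 we prove all the assertions of [1] for continuous operators satisfying (3), under a weaker restriction on the step.

## 2. Method

For each $x\in H$ let $G(x)$ be a bounded, self-adjoint, positive definite operator, and let $\mathcal P^{G(x)}_C$ denote projection onto $C$ in the norm $\langle G(x)\xi,\xi\rangle^{1/2}$. The method of [1] is

$$x'(t)+x(t)=\mathcal P^{G(x(t))}_{U(x(t))}\big[x(t)-\gamma(t)G^{-1}(x(t))F(x(t))\big],\quad t>0,\qquad x(0)=x_0, \tag{4}$$

$$U(x)=\{y\in U_0: g(x)+g'(x)(y-x)\le0\}. \tag{5}$$

A *trajectory* is a function, continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, that satisfies (4). As in [1], we study the behaviour of trajectories and not their existence.

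Convexity gives $g(x)+g'(x)(z-x)\le g(z)$, and hence $U\subseteq U(x)$ for every $x$. Along a trajectory we write $x=x(t)$, $v=x'(t)$ and $y=x+v$. The variational characterization of the projection then gives

$$y\in U(x),\qquad \langle G(x)v+\gamma(t)F(x),\,y-z\rangle\le0\quad\text{for all } z\in U. \tag{6}$$

This is all that the convergence proof needs from (4).

The method extends the linearization method of Amochkina, Antipin and Vasil'ev [3] for convex programming; see also [4]. For a fixed set, the Euclidean metric and a constant step, convergence for cocoercive operators was proved by Abbas and Attouch [5]. A Euclidean flow with linearized constraints is studied by Allibhoy and Cortés [6].

The Lyapunov function used below is the Bregman distance of the potential of $G$. This function, and the plan of combining its decrease with a cluster point argument, come from [1]. That a cocoercive operator is constant on the solution set is also known [5, Lemma 1.7]. The simplification is to test the projection only against points of the fixed set $U$, as in (6). Then the time-dependent multipliers $\nu(t)$ of [1] are never introduced, and the argument reduces to one inequality, (10), in which the metric and time do not appear.

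## 3. Convergence of the method

The restriction on the step involves a Lagrange multiplier. Fix $x_*\in U_*$ and a functional $\lambda^*\in X^*$, nonnegative on $K$, such that

$$\langle F(x_*),y-x_*\rangle+\langle\lambda^*,g(y)\rangle\ge0,\qquad y\in U_0. \tag{7}$$

Every saddle point $(x_*,\lambda^*)$ of the Lagrangian, as used in [1], satisfies (7). Such a $\lambda^*$ exists by the standard multiplier rule [7, §8.3, Theorem 1]: under Slater's condition, if a convex function $f$ on $U_0$ has a finite infimum $\mu$ over $U$, then $f+\langle\lambda^*,g\rangle\ge\mu$ on $U_0$ for some $\lambda^*\in X^*$ nonnegative on $K$. Here we take $f(y)=\langle F(x_*),y-x_*\rangle$ and $\mu=0$.

**Theorem 1.** *In the setting of Section 1, assume the following.*

*(i) $F$ is continuous and satisfies (3), and $\|g'(x)-g'(y)\|\le L\|x-y\|$ for $x,y\in H$, where $L>0$.*

*(ii) $G=\psi''$ for a function $\psi\in C^2(H)$, and $\langle G(x)\xi,\xi\rangle\ge m\|\xi\|^2$ for $x,\xi\in H$, where $m>0$.*

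*(iii) The step satisfies*

$$0<\gamma_0\le\gamma(t)\le\gamma_1,\qquad \gamma_1L(1+2\|\lambda^*\|)<4m. \tag{8}$$

*Then every trajectory is bounded and $\liminf_{t\to\infty}\|x'(t)\|=0$. If $H$ is finite-dimensional, there is a point $x_\infty\in U_*$ such that*

$$\lim_{t\to\infty}\big(\|x(t)-x_\infty\|+\|x'(t)\|\big)=0.$$

**Proof.** Put $c=\frac L4(1+2\|\lambda^*\|)$ and $a=m-\gamma_1c>0$. Let $z\in U_*$. By (2) at $z$, and by (3),

$$0\ge\langle F(z),z-x_*\rangle\ge\langle F(x_*),z-x_*\rangle+\frac1L\|F(z)-F(x_*)\|^2 .$$

Both terms on the right are nonnegative, so

$$F(z)=F(x_*),\qquad \langle F(x_*),z-x_*\rangle=0. \tag{9}$$

First we bound $\langle F(x),y-z\rangle$ from below for $x\in H$ and $y=x+v\in U(x)$. By (5) and (i),

$$\langle\lambda^*,g(y)\rangle=\langle\lambda^*,g(x)+g'(x)v\rangle+\int_0^1\langle\lambda^*,(g'(x+sv)-g'(x))v\rangle\,ds\le\frac L2\|\lambda^*\|\,\|v\|^2 .$$

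With $w=F(x)-F(z)$, relations (9), (3) and (7) therefore give

$$\begin{aligned}\langle F(x),y-z\rangle&=\langle w,x-z\rangle+\langle w,v\rangle+\langle F(x_*),y-x_*\rangle\\&\ge\frac1L\|w\|^2-\|w\|\,\|v\|-\frac L2\|\lambda^*\|\,\|v\|^2\ \ge\ -c\|v\|^2.\end{aligned} \tag{10}$$

Next, along a trajectory, define

$$V_z(t)=\psi(z)-\psi(x)-\langle\psi'(x),z-x\rangle .$$

By (ii) and Taylor's formula, $V_z(t)\ge\frac m2\|x-z\|^2$. Differentiating and using (6) and (10), we get

$$V_z'(t)=\langle G(x)v,x-z\rangle\le-\langle G(x)v,v\rangle-\gamma(t)\langle F(x),y-z\rangle\le-a\|v\|^2. \tag{11}$$

Thus $V_z$ is nonincreasing, and the trajectory is bounded. Also $\liminf_{t\to\infty}\|v\|=0$, since otherwise (11) would make $V_z$ negative for large $t$.

Finally, let $H$ be finite-dimensional. Choose $t_j\to\infty$ such that $x'(t_j)\to0$ and $x(t_j)$ converges to some point $x_\infty$. Divide the inequality in (6) by $\gamma(t_j)\ge\gamma_0$ and pass to the limit in both parts of (6). Since $U_0$ and $K$ are closed and $F,G,g,g'$ are continuous,

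$$x_\infty\in U_0,\qquad g(x_\infty)\le0,\qquad\langle F(x_\infty),x_\infty-z\rangle\le0\quad\text{for all }z\in U.$$

So $x_\infty\in U_*$, and (11) applies with $z=x_\infty$. The nonincreasing function $V_{x_\infty}$ tends to zero along $(t_j)$, hence as $t\to\infty$. Therefore $x(t)\to x_\infty$. By (11) and the Cauchy–Schwarz inequality,

$$a\|x'(t)\|\le\|G(x(t))\|\,\|x(t)-x_\infty\|\to0. \qquad\blacksquare$$

**Remark.** The step condition in [1] has $3m$ where (8) has $4m$. We also need no continuity of $\gamma$, no uniform upper bound on $G$, and no restriction on the dimension of $X$. Two points left unjustified in [1] do not arise here. One is the existence of a convergent subsequence of the multipliers $\nu(t_j)$. The other is the use of the same constant $c$ at $x_\infty$ as at $x_*$, which (9) settles.

## 4. Counterexamples to the original statement

This section is independent of the proof above. In both examples

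$$X=\mathbf R,\qquad K=[0,\infty),\qquad g\equiv-1,\qquad G=I,\qquad\psi(x)=\tfrac12\|x\|^2 .$$

Hence $U(x)=U=U_0$, $m=1$ and $\lambda^*=0$. The operator $F$ is linear and skew-symmetric, so it is monotone and Lipschitz with $L=\|F\|$, and $0\in U_*$. All the hypotheses of [1, Theorem 1] then hold provided that $\gamma$ is continuous, $0<\gamma_0\le\gamma(t)\le\gamma_1$ and $\gamma_1L<3$.

**Example 1.** This is the classical rotation; see, for instance, [8]. Let $H=U_0=\mathbf C\cong\mathbf R^2$ and $F(x)=ix$, and let $\gamma\in(0,3)$ be constant. Then $x(t)=e^{-i\gamma t}x_0$. For $x_0\ne0$ the trajectory does not converge, and $\|x'(t)\|=\gamma\|x_0\|>0$ for all $t$. No reduction of the step helps.

One might still expect boundedness, which is known for the autonomous Euclidean projection flow of a monotone problem on a fixed set [9]. With a variable step it fails too.

**Example 2.** Let $H=\mathbf R^3$, with points $x=(p,u_1,u_2)$, and let

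$$U_0=[-1,1]\times\mathbf R^2,\qquad F(x)=\Big(-\frac{u_2}2,\ u_2,\ \frac p2-u_1\Big),\qquad\gamma_1=\frac52 .$$

Here $L=\sqrt5/2$, so $\gamma_1L<3$. We construct an admissible step and a trajectory with $\|x(t)\|\to\infty$ and $\|x'(t)\|\to\infty$.

Choose a smooth $\pi$-periodic function $\Gamma$, with $0<\gamma_0\le\Gamma\le5/2$, such that $E(\theta)=\exp\big(-\int_0^\theta ds/\Gamma(s)\big)$ satisfies

$$E(\pi)<\frac1{20},\qquad J:=\int_0^\pi E(\theta)\sin\theta\,d\theta>\frac{11}{10}. \tag{12}$$

To see that this is possible, start with $\Gamma\equiv5/2$, for which $J=\frac{25}{29}(1+e^{-2\pi/5})>1.107$. Then lower $\Gamma$ on $(\pi-\frac1{200},\pi)$ until $\int_0^\pi ds/\Gamma(s)>3$. This changes $J$ by at most $\frac1{200}$.

Write $u_1+iu_2=re^{i\theta}$, and let $\Pi$ be the projection of $\mathbf R$ onto $[-1,1]$. With $\gamma=\Gamma(\theta)$, equation (4) becomes

$$p'=\Pi\Big(p+\frac{\Gamma r\sin\theta}2\Big)-p,\qquad r'=-\frac{\Gamma p\sin\theta}2,\qquad\theta'=\Gamma\Big(1-\frac{p\cos\theta}{2r}\Big). \tag{13}$$

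This system is locally Lipschitz for $r>0$ and preserves $|p|\le1$. While $r\ge1$ we have $\Gamma/2\le\theta'\le3\Gamma/2$, so $\theta$ can serve as the independent variable, and $|dr/d\theta|\le1$.

Consider the half-turn $0\le\theta\le\pi$, starting from $p_0\in[-1,-\frac9{10}]$ and a large $r_0$. The constants in the $O$-terms below depend only on $\Gamma$. We have $r\ge r_0-\pi$ throughout. The projection in (13) equals $1$ whenever $\Gamma r\sin\theta\ge4$, and thus outside a set of angles of measure $O(1/r_0)$. Consequently

$$\frac{dp}{d\theta}=\frac{1-p}{\Gamma}+e(\theta),\qquad\int_0^\pi|e(\theta)|\,d\theta=O(1/r_0),\qquad\frac{dr}{d\theta}=-\frac{p\sin\theta}2+O(1/r_0).$$

Solving the linear equation for $p$ and then integrating the equation for $r$, we find

$$p(\theta)=1-(1-p_0)E(\theta)+O(1/r_0),\qquad r(\pi)-r_0=\frac{(1-p_0)J}2-1+O(1/r_0).$$

Now $\frac{19}{10}\le1-p_0\le2$. By (12), there is therefore an $R>1+\pi$ such that $r_0\ge R$ implies

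$$p(\pi)\ge\frac9{10},\qquad r(\pi)\ge r_0+\frac1{25}.$$

System (13) is invariant under $(p,\theta)\mapsto(-p,\theta+\pi)$, so the same argument applies to each subsequent half-turn. Starting from $x_0=(-1,R,0)\in U_0$, we obtain $r\ge R+k/25$ at $\theta=k\pi$ for every $k\ge0$. Since $\theta'$ stays between two positive constants, the solution exists for all $t\ge0$, and $r(t)\to\infty$.

Finally, put $\gamma(t)=\Gamma(\theta(t))$. This is a continuous function with values in $[\gamma_0,\gamma_1]$, and the solution just constructed is a trajectory of (4) for this step. It satisfies

$$\|x(t)\|\ge r(t)\to\infty,\qquad\|x'(t)\|\ge r(t)\theta'(t)\ge\frac{\gamma_0}2\,r(t)\to\infty .$$

Thus every conclusion of [1, Theorem 1] fails.

**Remark.** In [1] the multipliers $\lambda^*$ and $\nu(t)$ are described as nonzero. Adding this as a hypothesis does not save the statement. In either example, append a coordinate $s\in\mathbf R$ with $s(0)=0$, let the new component of $F$ be a constant $\kappa>0$, and take $g=-s$. Then $s(t)\equiv0$, the other coordinates move as before, $\lambda^*=\kappa$ and $\nu(t)=\kappa\gamma(t)$. The condition $\gamma_1L(1+2\kappa)<3$ holds for small $\kappa$.
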